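# Near-Optimal Embedding Dimension of k-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned representation is often used only through its nearest neighbors. We study the least dimension $D_p(n,k)$ in which every $n$-point dataset embeds into $\ell_p$ so that each point keeps its $k$ nearest neighbors, in order. The best previous bounds were $\tilde\Omega(k)$ and $O(k^{10}\log^{10}n)$. For $n\ge k^4$ we determine the exponent of $k$ and show that it jumps at $p=2$.

For $1\le p\le2$, and for cosine similarity, the dimension is $k^2\log n$ up to a factor polylogarithmic in $k$ alone. In Euclidean space it is $\Theta(k^2)$ when $n$ is polynomial in $k$. For every $p>2$, dimension $O(k\log n)$ suffices. For integer $p>2$, counting sign patterns shows that this is optimal up to a factor $\log n$, and we obtain the tight bound $\Theta(k+\log n)$ for bipartite datasets.

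## 1 Introduction

Retrieval, nearest-neighbor classification and graph-based clustering use an embedding by listing the few points closest to a given one. This paper asks how many dimensions are needed to make these lists correct.

A natural prediction comes from contrastive learning. Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev (2024) showed that $n$ points in $\ell_p^d$ can answer about $nd$ distance comparisons arbitrarily, and no more. In one direction they put landmarks at the basis vectors and let each anchor adjust one coordinate per comparison. In the other they fix the order of the points along each axis and count sign patterns of polynomials. Neighbor lists have $nk$ entries in total, which suggests dimension about $k$.

A list, however, also says that all the remaining points are farther away, and the cost of this requirement has been open. Chatziafratis and Indyk (2024) introduced the problem and proved a lower bound of $\Omega(k)$ in $\ell_2$. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev (2024) showed that $\Theta(k)$ Euclidean dimensions are necessary and sufficient if only the order inside each list matters. For the full problem in $\ell_p$, their bounds are $\tilde\Omega(k)$ and $O(k^{10}\log^{10}n)$.

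We adapt the counting argument of Alon et al. (2024) to neighbor lists. Together with our upper bound, it confirms the prediction for integer $p>2$. For $p\le2$ our embedding, which resembles their landmark construction, needs about $k^2$ dimensions, and we prove that every other embedding does too.

### 1.1 Our Results

A dataset is a set $V$ of $n$ points with an arbitrary symmetric distance function. Our question is:

> *In how many dimensions can every dataset be embedded without changing the $k$ nearest neighbors of any point?*

Table 1 summarizes the answers.

**Table 1.** Worst-case dimension for $k\ge2$ and $n\ge k^4$. For $p>2$ the constants depend on $p$.

| Setting | Lower bound (Thm. 3.1) | Upper bound (Thm. 3.2) |
|---|---|---|
| $\ell_2$ and cosine similarity | $\Omega(k^2\log n/\log k)$ | $O(k^2\log n)$ |
| The same, with $n=k^{O(1)}$ | $\Omega(k^2)$ | $O(k^2)$ (matching) |
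| $\ell_p$, $1\le p<2$ | $\Omega(k^2\log n/\log^3k)$ | $O(k^2\log n)$ |
| $\ell_p$, $p>2$ | $\Omega(k+\log n)$ for integer $p$ | $O(k\log n)$ |
| $\ell_p$, integer $p>2$, bipartite datasets | $\Omega(k+\log n)$ | $O(k+\log n)$ (matching) |

**Theorem 1.1 ($p\le2$ (informal), full statements: Theorems 3.1 and 3.2).** For $1\le p\le2$, dimension $k^2\log n$ is necessary and sufficient, up to a factor $\operatorname{polylog}k$.

The lower bound holds even when the input is Euclidean. Thus no dimension reduction, linear or otherwise, preserves the $k$ nearest neighbors in $k\cdot\operatorname{polylog}n$ Euclidean dimensions. Any larger $p$ makes this possible.

**Theorem 1.2 ($p>2$ (informal), full statements: Theorems 3.1 and 3.2).** For every real $p>2$, dimension $O(k\log n)$ suffices. For integer $p$, dimension $\Omega(k+\log n)$ is necessary.

**Outline of the techniques.** In our embeddings every point is both a landmark and an anchor. For $p\le2$, each point starts at its own basis vector and moves by $O(1/k)$ towards each of its neighbors. We compress the basis with additive error $O(1/k)$. A fixed-point argument then chooses the moves so as to cancel this error on neighboring pairs.

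For $p>2$, we properly color the neighbor graph and put the landmarks of each color on a moment curve. An anchor selects its neighbors by choosing a polynomial. Points of the same color are then pushed apart without affecting comparisons among the other pairs. Only this last step needs $p>2$.

The linear lower bound counts sign patterns. For the quadratic one, we replace each vertex of an expander by a cluster of $k/3$ points. When $p\le2$, adjacent clusters must have almost the same centroid in a suitable Hilbert space (see Appendix A). By expansion, most clusters then have almost the same centroid. This forces a constant fraction of the points to form a spherical code with inner products $O(1/k)$.

### 1.2 Other Previous Work

Bilu and Linial (2005) used sign patterns to study embeddings that preserve the order of all distances. Arvanitakis, Chatziafratis and Luo (2026) study triplet accuracy when the dimension is too small. Arvanitakis, Chatziafratis, Luo and Makarychev (2026) study contrastive learning with a margin. Weller et al. (2025) consider retrieval with separate query and document vectors, where queries do not compete for places in the lists.

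The closest geometric work concerns *sphericity*, the least dimension in which a graph is a unit ball graph. Frankl and Maehara (1988) bounded it by $O(\Delta^2\log n)$ for maximum degree $\Delta$, using random projection. Our upper bound for $p\le2$ follows their approach, but must also handle unbounded degrees and prescribed edge orders. Complete bipartite graphs are classical obstructions in $\ell_2$ (Maehara, 1991; Bilu and Linial, 2005). David, Karthik and Laekhanukit (2019) showed that they need only logarithmic dimension for $p>2$. We use their idea of placing codes on disjoint coordinates.

Several other ingredients are borrowed. Avdiukhin et al. (2024) organize their embeddings around the sparsity of the neighbor graph, as we do. Brass (1999) and Dekster (2000) prescribe distances using a fixed-point theorem. Polynomial representations of sparse relations go back to Alon, Frankl and Rödl (1985); see also Reiterman, Rödl and Šiňajová (1989). Our code bound is a variant of those of Welch (1974) and Alon (2003). Passing from $\ell_p$ distances to low rank is in the spirit of Alon and Pudlák (2003).

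## 2 Preliminaries

A *dataset* is a set $V$ of $n$ points with a symmetric function $\rho$ that takes distinct values on distinct unordered pairs. Rescaling these values into $[1,2]$ gives a metric with the same comparisons. For $1\le k\le n-2$, let $N(v)=(v_1,\dots,v_k)$ list the $k$ other points closest to $v$, starting with the closest.

**Definition 2.1 (Embedding dimension).** A map $f:V\to\mathbb R^d$ *preserves the $k$ nearest neighbors in $\ell_p$* if
$$\|f(v)-f(v_1)\|_p<\dots<\|f(v)-f(v_k)\|_p<\|f(v)-f(w)\|_p$$
for all $v$ and all $w\notin N(v)\cup\{v\}$. Let $D_p(n,k)$ be the least $d$ for which every $n$-point dataset has such a map.

The function $D_p$ is nondecreasing in $k$. It is also nondecreasing in $n$, since we can add points far from all existing ones.

**Definition 2.2 (Neighbor graph).** The *neighbor graph* $G=(V,E)$ joins $u$ and $v$ if $u\in N(v)$ or $v\in N(u)$. The dataset is *bipartite* if $G$ is.

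Give each edge one *owner*, an endpoint whose list contains the other endpoint. Each vertex owns at most $k$ edges, so every subgraph has a vertex of degree at most $2k$. We can therefore identify $V$ with $\{1,\dots,n\}$ so that each vertex has at most $2k$ earlier neighbors in $G$.

**Observation 2.3.** If $f$ orders the edges of $G$ by length as $\rho$ does, and makes every non-edge longer than every edge, then $f$ preserves the $k$ nearest neighbors.

Indeed, for $w\notin N(v)\cup\{v\}$, the pair $vw$ is either a non-edge or an edge with $\rho(v,w)>\rho(v,v_k)$.

We use four known results. Norms in Hilbert space are written $|\cdot|$, and expectations over finite sets are uniform.

**Fact 2.4 (Warren, 1968).** Let $M\ge s\ge2$. Any $M$ real polynomials of degree at most $p$ in $s$ variables attain at most $(4epM/s)^s$ sign vectors in $\{-1,1\}^M$.

**Fact 2.5 (Schechtman, 2006; see Vershynin, 2018, Theorem 11.1.5).** Let $\Gamma$ be a $d\times n$ matrix with independent standard Gaussian entries, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. If a norm on $\mathbb R^d$ satisfies $\|x\|\le b\|x\|_2$, then for every bounded $T\subset\mathbb R^n$,
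$$\mathbb E\sup_{a\in T}\big|\|\Gamma a\|-\mathbb E\|\Gamma a\|\big|\le Cb\,\mathbb E\sup_{a\in T}|\langle g,a\rangle|,$$
where $C$ is an absolute constant.

**Fact 2.6 (Schoenberg, 1938).** For $1\le p\le2$ there is a map $\psi$ from $\mathbb R$ to a real Hilbert space with $|\psi(s)-\psi(t)|^2=|s-t|^p$.

**Fact 2.7 (Expanders; see Hoory, Linial and Wigderson, 2006).** There is $\gamma\in(0,1)$ such that for every large even $N$, some simple bipartite 3-regular graph on $N$ vertices has second-largest normalized eigenvalue at most $1-\gamma$. In any regular graph with this eigenvalue bound, vectors $y_v$ in a Hilbert space satisfy
$$\mathbb E_{u,v}|y_u-y_v|^2\le\gamma^{-1}\,\mathbb E_{uv\in E}|y_u-y_v|^2 .$$

We also need a standard packing baseline, proved in Appendix B.1.

**Lemma 2.8.** For $p\ge1$ and $k\le n/2$, some bipartite dataset requires dimension at least $\log_3(n/2)$ in $\ell_p$.

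## 3 Nearest Neighbors in $\ell_p$-Norm

We state the lower bounds first and prove them in Appendix B.

**Theorem 3.1 (Lower bounds).** Let $k\ge2$ and $n\ge k^4$.

1. $D_2(n,k)=\Omega(k^2\log n/\log k)$.
2. For $1\le p<2$, $D_p(n,k)=\Omega(k^2\log n/\log^3k)$.
3. For integer $p\ge1$, $D_p(n,k)=\Omega_p(k+\log n)$, even for bipartite datasets.

The upper bounds do not need $n\ge k^4$.

**Theorem 3.2 (Upper bounds).**

1. For $1\le p\le2$, $D_p(n,k)=O(k^2\log n)$.
2. For $k\ge2$, $D_2(n,k)=O\big(k^2(\log n/\log k)^2\big)$.
3. For real $p>2$, $D_p(n,k)=O_p(k\log n)$.
4. For real $p>2$, dimension $O_p(\chi\cdot(k+\log n))$ suffices for datasets whose neighbor graph has chromatic number $\chi$.

*Proof.* In each case we verify the hypothesis of Observation 2.3.

**Upper bound for $p\le2$.** Put $\tau=1/(100k)$. The following lemma lets us use a compressed basis as the landmarks.

**Lemma 3.3.** Suppose that a linear map $A:\mathbb R^n\to\mathbb R^d$ satisfies
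$$\big|\|Aa\|_p^2-\|a\|_2^2\big|\le\tau/20\qquad\text{whenever }\|a\|_1\le3.\tag{1}$$
Then $D_p(n,k)\le d$.

*Proof.* For $t\in[0,\tau]^E$ define
$$b_v=\sum_{u:\ v\text{ owns }uv}t_{uv}e_u,\qquad a_v=e_v+b_v,\qquad f_t(v)=Aa_v,$$
where $e_1,\dots,e_n$ is the standard basis. Set $t_{uv}=0$ for non-edges.

For $u\ne v$ we have $\langle e_v,b_v\rangle=0$ and $\langle e_u,b_v\rangle+\langle e_v,b_u\rangle=t_{uv}$. Hence
$$\|a_u-a_v\|_2^2=2-2t_{uv}+\|b_u-b_v\|_2^2 .$$
The vectors $b_u,b_v$ are nonnegative, so the last term is at most $2k\tau^2=\tau/50$. Also $\|a_u-a_v\|_1\le2+2k\tau\le3$. By (1),
$$\|f_t(u)-f_t(v)\|_p^2=2-2t_{uv}+\operatorname{err}_{uv}(t),\qquad|\operatorname{err}_{uv}(t)|\le\tau/10,\tag{2}$$
and $\operatorname{err}_{uv}$ is continuous in $t$.

Choose numbers $s_{uv}\in[\tau/4,3\tau/4]$ for $uv\in E$, strictly decreasing in $\rho(u,v)$. The continuous map
$$t\mapsto\big(s_{uv}+\operatorname{err}_{uv}(t)/2\big)_{uv\in E}$$
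sends $[0,\tau]^E$ into itself, so it has a fixed point by Brouwer's theorem.

At the fixed point, (2) gives each edge squared length exactly $2-2s_{uv}\le2-\tau/2$. The edges are therefore in the right order. Every non-edge has squared length at least $2-\tau/10$. ∎

For part 1, apply Fact 2.5 to the $\ell_p$-norm, with $b=d^{1/p-1/2}$ and with $T$ the unit ball of $\ell_1^n$. We have $\mathbb E\|\Gamma a\|_p=\mu\|a\|_2$, where
$$\mu=\mathbb E\|\Gamma e_1\|_p\ge d^{1/p-1}\,\mathbb E\|\Gamma e_1\|_1=\sqrt{2/\pi}\,d^{1/p}.$$
Since $\mathbb E\|g\|_\infty=O(\sqrt{\log n})$, some realization of $A=\Gamma/\mu$ satisfies
$$\big|\|Aa\|_p-\|a\|_2\big|\le\epsilon\|a\|_1\quad\text{for all }a,\qquad\epsilon=O\big(\sqrt{\log n/d}\big).$$
For $\|a\|_1\le3$, the squares differ by at most $3\epsilon(6+3\epsilon)$. Thus (1) holds with $d=O(k^2\log n)$.

For part 2, let the columns of $A$ be unit vectors whose pairwise inner products have absolute value at most $\epsilon=\tau/180$. Then $\big|\|Aa\|_2^2-\|a\|_2^2\big|\le\epsilon\|a\|_1^2$, which gives (1).

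We use the standard Reed–Solomon construction of such vectors (DeVore, 2007). Let $h=\lceil\log n/\log k\rceil$ and choose a prime $q\in[h/\epsilon,2h/\epsilon]$. There are $q^h\ge n$ polynomials of degree less than $h$ over $\mathbb F_q$. The normalized indicator vectors of their graphs lie in $\mathbb R^{q^2}$ and have inner products in $[0,h/q]$. This gives $d=q^2=O(k^2h^2)$.

**Upper bound for $p>2$.** Here the landmarks are grouped by color.

**Lemma 3.4.** Let $p>2$. Suppose that $G$ has a proper coloring $c:V\to\{1,\dots,\chi\}$ in which every vertex has at most $h$ earlier neighbors of each color. Then dimension $O_p(\chi\cdot(h+\log n))$ suffices.

*Proof.* We first handle pairs of different colors, and then pairs of the same color.

*Step 1: landmarks.* For $u\in V=\{1,\dots,n\}$, let $w_u$ be the positive multiple of $(1,u,\dots,u^{2h})$ with unit $\ell_{p/(p-1)}$-norm. Obtain $z_u$ by raising each coordinate of $w_u$ to the power $1/(p-1)$. Then $\|z_u\|_p=1$, and the gradient of $\|\cdot\|_p^p$ at $z_u$ is $pw_u$.

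*Step 2: anchors.* Fix numbers $s_{uv}\in(0,1)$ for $uv\in E$, strictly increasing in $\rho(u,v)$. We choose vectors $y_{v,i}\in\mathbb R^{2h+1}$ for $i\ne c(v)$ so that, whenever $c(u)\ne c(v)$, the quantity
$$B(u,v)=\langle w_u,y_{v,c(u)}\rangle+\langle w_v,y_{u,c(v)}\rangle$$
equals $s_{uv}$ on edges and is at least $2$ on non-edges.

Process $v=1,\dots,n$ in order, and fix a color $i\ne c(v)$. For every $u<v$ of color $i$, the second term of $B(u,v)$ is already determined. The first term is a fixed positive multiple of $Q(u)$, where $Q$ is the polynomial of degree at most $2h$ with coefficient vector $y_{v,i}$.

Let $S$ be the set of earlier neighbors of $v$ with color $i$, so $|S|\le h$. Let $Q_0$ be a polynomial of degree at most $h$ that takes the required values on $S$, and put
$$Q(x)=Q_0(x)+\Lambda\prod_{u\in S}(x-u)^2 .$$
The product vanishes on $S$ and is positive at every other vertex. For large $\Lambda$, all requirements on pairs $uv$ with $u<v$ and $c(u)=i$ hold. Later choices do not affect these pairs.

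Define $g(v)$ to consist of $\chi$ blocks of length $2h+1$. Block $c(v)$ is $z_v$, and block $i\ne c(v)$ is $-\eta y_{v,i}$. If $c(u)\ne c(v)$, then as $\eta\to0^+$,
$$\begin{aligned}\|g(u)-g(v)\|_p^p&=\|z_u+\eta y_{v,c(u)}\|_p^p+\|z_v+\eta y_{u,c(v)}\|_p^p+O(\eta^p)\\&=2+p\eta B(u,v)+o(\eta).\end{aligned}$$
Fix a sufficiently small $\eta>0$. Then $g$ orders the edges correctly, and every non-edge with differently colored endpoints is longer than every edge.

*Step 3: separating a color class.* Since $p>2$, we can fix $\alpha$ with $2^{1-p}<\alpha<1/2$. By Hoeffding's inequality and a union bound, there are words $\omega_1,\dots,\omega_n\in\{-1,1\}^L$, with $L=O_p(\log n)$, any two of which differ in at least $\alpha L$ positions.

Let $g'(v)$ consist of $\chi$ blocks of length $L$, with $\omega_v$ in block $c(v)$ and zeros elsewhere. Then $\|g'(u)-g'(v)\|_p^p$ is exactly $2L$ when $c(u)\ne c(v)$. For distinct points of the same color it is at least $2^p\alpha L>2L$.

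Set $f=(g,\lambda g')$. The second component adds the same amount to the $p$-th power of the length of every differently colored pair, so their order is unchanged. For large $\lambda$, all pairs of the same color are longer than all these pairs. No edge joins points of the same color, so Observation 2.3 applies. The dimension is $\chi(2h+1+L)$. ∎

Part 4 follows by taking $h=2k$.

For part 3, use $4k$ colors. Color the vertices in order, giving each a uniformly random color not used by its earlier neighbors. Conditional on the past, any given color has probability at most $1/(2k)$. For a fixed vertex and color, the probability that at least $h$ earlier neighbors receive that color is therefore at most
$$\binom{2k}{h}(2k)^{-h}\le\frac1{h!}.$$
Choose $h=O(\log n)$ with $h!>4kn$. A union bound gives a coloring to which Lemma 3.4 applies, with dimension $O_p(k\log n)$. This completes the proof of Theorem 3.2. ∎

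## 4 Extensions

**Cosine similarity.** The worst-case dimension for cosine similarity lies between $D_2(n,k)$ and $D_2(n,k)+1$. On a sphere centered at the origin, larger cosine means smaller Euclidean distance, which gives the lower bound. For the upper bound, lift a Euclidean embedding by $x\mapsto(x,\sqrt{R^2-\|x\|_2^2})$. All distances converge to their original values as $R\to\infty$, so the strict comparisons survive for large $R$.

**Euclidean inputs.** Lemma 3.3 with $A$ equal to the identity realizes the lists of any dataset in $\ell_2^n$. Hence Theorem 3.1 also holds for inputs that are Euclidean point sets.

**Bipartite datasets.** Suppose that there are two kinds of points, such as images and captions, and that each list contains only points of the other kind. Theorem 3.1(3) and Theorem 3.2(4) then match.

**Corollary 4.1.** For integer $p\ge3$, $k\ge2$ and $n\ge k^4$, the worst-case dimension of bipartite datasets in $\ell_p$ is $\Theta_p(k+\log n)$.

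The datasets constructed in Appendix B.2 are bipartite. The same data can therefore need $\Omega(k^2\log n/\log k)$ dimensions in $\ell_2$ and only $O(k+\log n)$ in $\ell_3$.

**Sphericity.** Appendix B.2 never uses the order within a list. It uses only that each vertex of a certain $k$-regular graph is closer to its neighbors than to its non-neighbors. That graph thus has sphericity $\Omega(k^2\log n/\log k)$. Consequently, the $O(\Delta^2\log n)$ bound of Frankl and Maehara (1988) is optimal up to a factor $\log\Delta$ for $n\ge\Delta^4$.

**The remaining factor in $\ell_2$.** Let $M(n,\epsilon)$ be the least dimension containing $n$ unit vectors with pairwise inner products at most $\epsilon$. Define $M^\pm(n,\epsilon)$ in the same way with absolute values. For large $k$ and $n\ge k^4$, there are absolute constants $c,C>0$ such that
$$M(\lceil n/5\rceil,C/k)\le D_2(n,k)\le M^\pm(n,c/k).$$
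The right inequality was shown in the proof of Theorem 3.2(2). For the left one, all but at most one of the vectors in Lemma B.1 have squared norm at least $1/8$, and we normalize them.

Closing the $\log k$ gap for large $n$ would thus require either asymptotically better spherical codes or an improvement of the lower bound of Alon (2003) for nearly orthogonal vectors.

## 5 Conclusion

Up to logarithmic factors, preserving the $k$ nearest neighbors takes $k^2$ dimensions for $1\le p\le2$ and $k$ dimensions for integer $p>2$. Among integer $p$, counting sign patterns gives the right exponent exactly when $p>2$.

Some gaps remain besides the powers of $\log k$. For integer $p>2$ and general datasets, we have not located the dimension between $k+\log n$ and $k\log n$. For non-integer $p>2$ our upper bound holds, but Warren's theorem does not apply and we prove only the lower bound $\Omega(\log n)$. We also have not determined the dimension for $k>n^{1/4}$.

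## A Example

Take two groups $X,Y$ of $k$ points, and let the list of each point be the other group. Suppose that a Euclidean embedding makes all distances between the groups at most $1$, and all distances inside a group greater than $1$.

Each group has variance at least $(1-1/k)/2$. The mean squared distance between the groups is the sum of their variances and the squared distance between their centroids. The latter is therefore at most $1/k$.

For $p>2$, place the groups as codewords on disjoint blocks of $O_p(\log k)$ coordinates, as in Step 3 of Lemma 3.4. Distances inside a group then exceed distances between the groups by a constant factor, however large $k$ is.

## B Missing Lower Bounds of Section 3

Lemma 2.8 implies Theorem 3.1 for bounded $k$. After proving that lemma, we may assume that $k$ exceeds a sufficiently large absolute constant.

### B.1 Packing and Sign Patterns

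Split $V$ into anchors $X$ and landmarks $Y$, with $|X|=\lceil n/2\rceil$. For each $a\in X$ choose a $k$-subset $S_a\subseteq Y$. Let $\rho$ take its smallest values on the pairs $ab$ with $b\in S_a$, its next values on the other pairs between $X$ and $Y$, and its largest values inside $X$ and $Y$. This dataset is bipartite, and $N(a)$ consists of the points of $S_a$.

*Proof of Lemma 2.8.* Let all the sets $S_a$ contain a common landmark $b$. Let $f$ preserve the nearest neighbors, and translate so that $f(b)=0$.

Consider two anchor images $x,x'$ with $\|x\|_p\le\|x'\|_p$. They satisfy $\|x-x'\|_p>\|x'\|_p$, so both are nonzero, and
$$\Big\|x-\frac{\|x\|_p}{\|x'\|_p}x'\Big\|_p\ge\|x-x'\|_p-\big(\|x'\|_p-\|x\|_p\big)>\|x\|_p .$$
The normalized anchor images are thus unit vectors at pairwise distances greater than $1$. Comparing volumes gives $|X|\le3^d$. ∎

*Proof of Theorem 3.1(3).* By Lemma 2.8 it remains to prove $d=\Omega_p(k)$, so assume $d\le n$. Since $|Y|/k\ge\sqrt n$, the number of families $(S_a)$ is at least
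$$(|Y|/k)^{kn/2}\ge n^{kn/4}.$$

We count the realizable families as in the odd-$p$ argument of Alon et al. (2024). There are at most $n^{nd}$ ways to order the points along the $d$ axes. With these orders fixed, each expression
$$\|f(a)-f(b)\|_p^p-\|f(a)-f(b')\|_p^p\qquad(a\in X,\ \ b\ne b'\in Y)$$
is a nonzero polynomial of degree at most $p$ in the $nd$ coordinates.

Preserving the nearest neighbors is an open condition. We may therefore perturb $f$ so that the coordinate orders are strict and none of these polynomials vanishes. Their signs then determine every $S_a$.

There are at most $n^3$ polynomials. By Fact 2.4, the number of realizable families is at most
$$n^{nd}(4epn^2)^{nd}=(4epn^3)^{nd}.$$
If all families are realizable, then $d\ge k\ln n/\big(4\ln(4epn^3)\big)=\Omega_p(k)$. ∎

### B.2 The Quadratic Lower Bound

Fix $p\in[1,2]$. By monotonicity we may round $k$ down to $3m$, and then round $n$ down to $Nm$ with $N$ even. This removes fewer than $k$ points and leaves $n\ge k^4/2$.

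Let $H$ be the expander on $N$ vertices from Fact 2.7. Form $G$ by replacing each vertex of $H$ with an independent *cluster* of $m$ points, and each edge with a complete bipartite graph. Then $G$ is bipartite and $k$-regular. Its normalized eigenvalues are those of $H$ together with zeros, so the inequality of Fact 2.7 holds for both graphs.

Let $\rho$ be smaller on all edges of $G$ than on all non-edges. The list of each point is then its neighborhood in $G$. Suppose that $f:V\to\mathbb R^d$ preserves these lists. Using Fact 2.6, let $y_v$ be the vector $\bigoplus_{j=1}^d\psi(f_j(v))$ minus its average over $V$. Then
$$\mathbb E_vy_v=0,\qquad|y_u-y_v|^2=\|f(u)-f(v)\|_p^p .$$
For $p=2$ we take $\psi$ to be the identity, so that $y_v\in\mathbb R^d$. Put $\epsilon=16/(\gamma m)$, and note that $1/k\le\epsilon=O(1/k)$.

**Lemma B.1 (The embedding contains a code).** After rescaling $f$, there is $U\subseteq V$ with $|U|\ge n/4$ such that all distinct $u,v\in U$ satisfy
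$$|y_v|\le1,\qquad\langle y_u,y_v\rangle\le\epsilon,\qquad|y_u-y_v|^2\ge1/2 .$$

*Proof.* Let $R_v$ be the largest value of $|y_u-y_v|^2$ over neighbors $u$ of $v$. For distinct $u,v$,
$$|y_u-y_v|^2\le\min(R_u,R_v)\ \text{ on edges},\qquad|y_u-y_v|^2>\max(R_u,R_v)\ \text{ on non-edges}.\tag{3}$$
The $R_v$ cannot all vanish, since two points of one cluster would then coincide, contradicting (3). Rescale so that $\mathbb E_vR_v=1$.

For a cluster $X$, let $c_X$ be its centroid and $\sigma_X=\mathbb E_{v\in X}|y_v-c_X|^2$. Pairs inside $X$ are non-edges, so
$$\sigma_X=\frac1{2m^2}\sum_{u,v\in X}|y_u-y_v|^2\ge\frac{1-1/m}2\,\mathbb E_{v\in X}R_v .$$
Thus $\sigma=\mathbb E_X\sigma_X\ge(1-1/m)/2$.

Now average the first inequality of (3) over the edges of $G$, using $\min(a,b)=(a+b-|a-b|)/2$. This gives
$$2\sigma+\mathbb E_{XY\in E(H)}|c_X-c_Y|^2+\tfrac12\,\mathbb E_{uv\in E(G)}|R_u-R_v|\le1 .$$
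Hence $\sigma\le1/2$, and each of the other two terms is at most $1/m$.

Apply Fact 2.7 to the centroids in $H$. Apply it also in $G$ to the numbers $R_v$, whose absolute differences are squared Hilbert distances by Fact 2.6. We obtain
$$\mathbb E_v|y_v|^2=\sigma+\mathbb E_X|c_X|^2\le\frac12+\frac1{2\gamma m},\qquad\mathbb E_v|R_v-1|\le\mathbb E_{u,v}|R_u-R_v|\le\frac2{\gamma m}.\tag{4}$$

Define
$$\xi_v=|y_v|^2-\tfrac12+\tfrac12|R_v-1|.$$
Then $\xi_v\ge-1/2$, and $\mathbb E\xi_v\le3/(2\gamma m)$ by (4). For a non-edge $uv$, (3) gives $|y_u-y_v|^2\ge(R_u+R_v)/2$, and therefore
$$\langle y_u,y_v\rangle\le(\xi_u+\xi_v)/2.\tag{5}$$

To apply Markov's inequality we must control the negative values of $\xi$. Let $T$ be the set of points on one side of $G$ with $\xi_v<-1/m$. These points have $|y_v|^2\le1/2$, so (5) gives
$$0\le\Big|\sum_{v\in T}y_v\Big|^2\le\frac{|T|}2-\frac{|T|(|T|-1)}m .$$
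Thus $|T|\le1+m/2\le m$. Counting both sides,
$$\mathbb E\max(-\xi_v,0)\le\frac1m+\frac mn\le\frac2m,\qquad\text{and so}\qquad\mathbb E\max(\xi_v,0)\le\frac4{\gamma m}.$$

At most $n/4$ points therefore have $\xi_v>\epsilon$. By (4), at most $4n/(\gamma m)\le n/4$ points have $R_v<1/2$. At least $n/4$ of the remaining points lie on one side of $G$, and we let $U$ consist of these. They satis<br>fy $|y_v|^2\le1/2+\epsilon\le1$. The other two claims follow from (5) and (3). ∎

From now on, all probabilities and expectations are over $U$.

**Lemma B.2 (Code bound).** Let $P$ be an orthogonal projection of rank at most $d$, and put $\theta=\mathbb E_v|Py_v|^2$. If $r\ge1$ is an integer with $|U|\ge\epsilon^{-(2r+1)}$, then
$$d+r\ge\frac{r\theta^2}{4e\epsilon^2}.$$

*Proof.* Let $Z=\langle y_u,y_v\rangle$ for independent $u,v\in U$. For every positive integer $s$,
$$\mathbb EZ^s=\big|\mathbb E_v\,y_v^{\otimes s}\big|^2\ge0.$$
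Taking $s=2r+1$, the negative part of $Z^s$ has expectation at most that of its positive part. We have $Z\le\epsilon$ unless $u=v$, and $Z\le1$ always. Hence
$$\mathbb E|Z|^{2r+1}\le2\big(\epsilon^{2r+1}+1/|U|\big)\le(2\epsilon)^{2r+1},$$
which implies $\mathbb EZ^{2r}\le(2\epsilon)^{2r}$.

Put $z_v=Py_v$ and $\Sigma=\mathbb E_v\,z_v^{\otimes r}(z_v^{\otimes r})^{\top}$. Since $P^{\otimes2r}$ is a contraction,
$$\mathbb EZ^{2r}\ge\big|\mathbb E_v\,z_v^{\otimes2r}\big|^2=\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}\Sigma)^2}{\binom{d+r-1}r}.$$
The last step uses that the range of $\Sigma$ consists of symmetric tensors over the range of $P$. By Jensen's inequality, $\operatorname{tr}\Sigma=\mathbb E|z_v|^{2r}\ge\theta^r$. The binomial coefficient is at most $(e(d+r)/r)^r$. Taking $r$-th roots proves the lemma. ∎

For $p<2$ the vectors $y_v$ may span far more than $d$ dimensions. The next lemma shows that one direction for each coordinate of $f$ captures enough of their length.

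**Lemma B.3 (A projection of low rank).** If $d\le k^2\ln n$, then some orthogonal projection of rank at most $d$ has $\theta=\Omega(1/\log k)$.

*Proof.* Let $\mu_j$ be a median of $f_j$ on $U$, and put $x_j(v)=f_j(v)-\mu_j$. By Lemma B.1, the pairwise $\ell_p$-distances of the vectors $x(v)$ lie in $[1/2,4]$.

Set $\beta=k^{-3}$. Choose $T_j\ge0$ with $\Pr(|x_j|>T_j)\le\beta\le\Pr(|x_j|\ge T_j)$, and let
$$m_j=\mathbb E\min(|x_j|,T_j)^p .$$

*Step 1: $\sum_jm_j\ge1/256$.* Suppose otherwise. Let $x'(v)$ keep the coordinates with $|x_j(v)|>T_j$ and set the rest to zero. Then $\mathbb E\|x-x'\|_p^p<1/256$, and $x'$ has at most $\beta d$ nonzero coordinates on average.

By Markov's inequality, at least $|U|/2\ge n/8$ points have both $\|x-x'\|_p\le1/8$ and support size at most $4\beta d$. Their vectors $x'$ have pairwise distances in $[1/4,17/4]$. By comparing volumes, at most $35^s$ of them share a given support of size $s$. Therefore
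$$\frac n8\le\sum_{s\le4\beta d}\binom ds35^s\le\Big(\frac{35e}{4\beta}\Big)^{4\beta d}\le n^{(4/k)\ln(24k^3)},$$
which is false for large $k$.

*Step 2: one scale per coordinate.* Let $W_j=\max_{s>0}s^p\Pr(|x_j|\ge s)$. Coordinates with $W_j=0$ have $m_j=0$ and can be ignored. Since $T_j^p\le W_j/\beta$,
$$m_j=\int_0^{T_j^p}\Pr(|x_j|^p>t)\,dt\le\int_0^{W_j/\beta}\min(1,W_j/t)\,dt=W_j(1+3\ln k).\tag{6}$$

For some $s>0$, one of $s^p\Pr(x_j\ge s)$ and $s^p\Pr(x_j\le-s)$ is at least $W_j/2$. The two cases are symmetric, so assume the first. In the $j$-th summand of the Hilbert space take the unit vector
$$h_j=s^{-p/2}\big(\psi(\mu_j+s)-\psi(\mu_j)\big).$$
By polarization, $\langle y_v,h_j\rangle$ equals a constant plus $\varphi(x_j(v))$, where
$$\varphi(x)=\frac{|x|^p+s^p-|x-s|^p}{2s^{p/2}} .$$
Since $p\ge1$, we have $\varphi(x)\ge s^{p/2}$ for $x\ge s$ and $\varphi(x)\le0$ for $x\le0$. As $0$ is a median of $x_j$,
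$$\mathbb E_v\langle y_v,h_j\rangle^2\ge\operatorname{Var}\varphi(x_j)\ge s^p\Pr(x_j\ge s)\Pr(x_j\le0)\ge W_j/4 .$$

The vectors $h_j$ lie in different summands, so they are orthonormal. By Step 1 and (6), the projection onto their span has
$$\theta\ge\frac14\sum_jW_j\ge\frac1{1024(1+3\ln k)}.\qquad∎$$

*Proof of Theorem 3.1(1) and (2).* Let $r$ be the largest integer with $k^{2r+1}\le n/4$. Since $n\ge k^4/2$, we have $r\ge1$. Also $k^{2r+4}>n$, so $r\ge\log n/(6\log k)$. Because $\epsilon\ge1/k$, Lemma B.2 applies with this $r$.

For $p=2$, take $P$ to be the identity on $\mathbb R^d$. Then $\theta\ge\frac12\mathbb E_{u,v}|y_u-y_v|^2\ge1/8$, and
$$d\ge r\big(\Omega(k^2)-1\big)=\Omega(k^2\log n/\log k).$$

For $p<2$, there is nothing to prove if $d>k^2\ln n$. Otherwise take $P$ from Lemma B.3, which gives
$$d\ge r\big(\Omega(k^2/\log^2k)-1\big)=\Omega(k^2\log n/\log^3k).\qquad∎$$
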